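# Low-Temperature Sampling from Mixture Models: The Optimal Exponent in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling at low temperature is a basic task in machine learning. For mixture models it takes the following form: given $p=p_1+\dots+p_n$ on $\mathbb R^d$ and $\beta\ge1$, draw a point from the density proportional to $p^\beta$. Expanding the power takes about $n^\beta$ steps, and covering the space takes time exponential in $d$. In this work, we determine the complexity of the task for log-concave components with curvature between $1$ and $\kappa$. We give an algorithm that samples from $p^\beta$, and estimates its integral, in time $n^{\kappa\ln(1+\beta/\kappa)}$ times a fixed polynomial. No separation between components is needed. We then prove an unconditional query lower bound. It matches the exponent up to a constant factor for all $\kappa\ge2$ and $\beta\ge1$, and up to a factor $1+o(1)$ for every fixed $\kappa>1$ as $\beta\to\infty$. For Gaussian mixtures with a common covariance, the sampler has a closed form and can be run through a diffusion model.

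## 1 Introduction

Lowering the temperature of a distribution has many uses. It sharpens generative models [KD18, DDS+23], it defines the Gibbs measures of the modern Hopfield energy [RSL+21], and its normalizing constant gives the Rényi entropy [Pri10]. For a mixture $p=p_1+\dots+p_n$ and an inverse temperature $\beta\ge1$, the target is

$$\mu_\beta(x):=\frac{p(x)^\beta}{Z_\beta},\qquad Z_\beta:=\int_{\mathbb R^d}p(x)^\beta\,dx .$$

At $\beta=1$, one picks a component and samples from it. At larger $\beta$, the mass can move to places where many components overlap, and these places may be atypical for every single component.

Recent methods for diffusion models approach $\mu_\beta$ with annealed Markov chains and weighted particles [DDS+23, SAO+25]. They are correct in the limit of many steps or many particles. The question is how much work is really needed.

The worst-case picture has been incomplete even for mixtures of unit Gaussians. For integer $\beta$, one can expand $p^\beta$ into $\binom{n+\beta-1}{\beta}$ log-concave terms, which is of order $n^\beta$ for fixed $\beta$. We know of no published guarantee with exponent $o(\beta)$ in unbounded dimension. We also know of no lower bound on the exponent for well-conditioned components.

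This paper supplies both. For components with curvature in $[1,\kappa]$, the optimal exponent of $n$ grows linearly in $\beta$ until $\beta\approx\kappa$, and logarithmically afterwards. For unit Gaussians at $\beta=100$, our algorithm lowers the exponent from $100$ to about $6.2$.

**Notations.** We write $[n]:=\{1,\dots,n\}$, $s_+:=\max\{s,0\}$ and $H_m:=\sum_{t=1}^m1/t$. The Euclidean norm is $|x|$, and $\mathbb B(z,r)$ is the closed ball of radius $r$ around $z$. For a function $g$ on $\mathbb R^d$, we set $\|g\|_m:=(\int|g|^m)^{1/m}$. A norm without a subscript is a Hilbert space norm. TV stands for total variation distance. Every $\mathrm{poly}(\cdot)$ has degree bounded by an absolute constant.

### 1.1 Related Work

**Powers and Products of Mixtures.** The multinomial expansion gives closed forms for integer powers of Gaussian mixtures [Nie19]. The closest algorithmic work is by Ihler, Sudderth, Freeman and Willsky [ISFW03]. They sample the component labels in a product of Gaussian mixtures using Gibbs samplers and KD-trees, without a worst-case improvement in high dimension. The zero-temperature version of our problem is mode finding, for which [LLM+21, LMW23] give quasi-polynomial algorithms on kernel density estimates. Locating high points does not suffice for sampling, because peaks of equal height can differ in mass by a factor $\kappa^{d/2}$.

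**Multimodal Sampling.** Simulated tempering [GLR18] and data-based initialization [KLV25] sample from a mixture in time polynomial in its number of components, under suitable assumptions. For $p^\beta$, the evident decomposition has about $n^\beta$ components. For general smooth non-convex potentials, optimization and sampling need exponentially many queries in the dimension [MCJ+19, HZ25]. Those lower bounds hide a bump in a flat region, and so does ours. The new part is to build a flat region of nearly the largest possible dimension from only $n$ components.

**Tools.** Our sampler is an instance of sequential importance sampling [KLW94], corrected by independent Metropolis steps [Liu96]. Charikar, Kapralov, Nouri and Siminelakis [CKNS20] control an importance sampler through an upper bound on a kernel sum, and we borrow their term *density constraint*. The harmonic sum in our analysis is the one behind the logarithmic regret of follow-the-leader [HAK07], combined with the self-bounding property of smooth losses [SST10]. The use of stochastic control to prove integral inequalities goes back to Borell [Bor00] and Lehec [Leh13]. The weights in our continuous-time sampler are of a known type [Nea01, VJ08, SAO+25], and our contribution there is the dimension-free bound on them.

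### 1.2 Problem Formulation

A differentiable function $V$ on a real Hilbert space is *$\kappa$-conditioned* if, for all $u,v$,

$$\tfrac12\|v-u\|^2\le V(v)-V(u)-\langle\nabla V(u),v-u\rangle\le\tfrac\kappa2\|v-u\|^2 .$$

A common curvature range $[\alpha,\alpha\kappa]$ reduces to this case by rescaling.

**Definition 1.1 (Tempered mixture sampling).** Let $n\ge2$, and let $V_1,\dots,V_n:\mathbb R^d\to\mathbb R$ be $\kappa$-conditioned. Put $p_i:=e^{-V_i}$ and $p:=\sum_ip_i$, so that the mixing weights are absorbed into the $V_i$. A query $(i,x)$ returns $V_i(x)$ and $\nabla V_i(x)$. Given $\kappa$, a real $\beta\ge1$ and $\epsilon\in(0,1)$, we want to support two operations.

- $\textsf{Sample}(\epsilon)$. Output a point whose law is within TV $\epsilon$ of $\mu_\beta$.
- $\textsf{Estimate}(\epsilon)$. Output a number in $(1\pm\epsilon)Z_\beta$ with probability at least $3/4$.

Time counts queries and real arithmetic operations. Throughout the paper,

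$$\Lambda(\kappa,\beta):=\kappa\ln(1+\beta/\kappa),\qquad D:=3+\max_i|\nabla V_i(0)| .$$

### 1.3 Our Result

We begin with the algorithm.

**Theorem 1.2 (Main result).** *Both $\textsf{Sample}(\epsilon)$ and $\textsf{Estimate}(\epsilon)$ can be performed in time*

$$n^{\Lambda(\kappa,\beta)}\cdot\mathrm{poly}(n,d,\kappa,\beta,1/\epsilon,\ln D).$$

For the lower bound, fix $\kappa$ and $\beta$. Let $\xi(\kappa,\beta)$ be the infimum of all $c$ for which some algorithm performs $\textsf{Sample}(1/4)$ on every instance with at most $Cn^c(d\ln D)^C$ queries. The constant $C$ may depend on $\kappa$, $\beta$ and $c$.

**Theorem 1.3 (Optimality).** *The exponent satisfies the following.*

1. *For every $\kappa_0>1$, we have $\xi(\kappa,\beta)=(1+o(1))\Lambda(\kappa,\beta)$ as $\beta/\kappa\to\infty$, uniformly over $\kappa\ge\kappa_0$.*
2. *For all $\kappa\ge2$ and $\beta\ge1$, we have $\xi(\kappa,\beta)=\Theta(\Lambda(\kappa,\beta))$, with absolute constants.*

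*Both statements also hold with $\textsf{Estimate}$ in place of $\textsf{Sample}$.*

For Gaussian kernel density estimates, we obtain a more explicit bound.

**Theorem 1.4 (Gaussian mixtures).** *Let $p=\sum_{i=1}^nw_iN(x_i,I_d)$ be given explicitly, and let $\beta\ge1$ be an integer. Then $\textsf{Sample}(\epsilon)$ can be performed in time $O(n^{1+H_\beta}\,\beta d\ln(2/\epsilon))$.*

Theorem 1.2 follows from Lemmas 4.2 and 4.3, and Theorem 1.4 follows from Lemma 4.4. Theorem 1.3 is derived from Lemma 5.3 in Appendix D.4.

### 1.4 Technical Overview

**Importance Sampling.** For an integer $m$, the function $p^m$ is a mixture indexed by tuples in $[n]^m$. We build a tuple one index at a time. A prefix of length $t$ is scored by the $L^{m/t}$ norm of the product of its components. For a complete tuple, this score is exactly its mass.

**Lifting to a Hilbert Space.** Integrals are harder to compare than maxima, and replacing one by the other costs a factor $\kappa^{d/2}$. We avoid this loss with the Boué–Dupuis formula. It writes every score exactly as a maximum over adapted drifts. The drifts form a Hilbert space, and the lifted potentials on that space are still $\kappa$-conditioned. The dimension plays no further role in the analysis of the proposal.

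**Density Constraint.** At every drift, the lifted mixture is at most $\|p\|_m$. After $t$ indices are chosen, they hold the optimal drift in place with curvature $t$. A new component can therefore recover only a fraction $\kappa/(\kappa+t)$ of the gap to its own peak, on a logarithmic scale. By Hölder's inequality, step $t+1$ loses at most a factor $n^{\kappa/(\kappa+t)}$. These exponents sum to at most $1+\Lambda$.

**A Hidden Peak.** We build a mixture that is nearly constant on a ball in dimension about $2\kappa\ln n$. Each component has curvature $1$ on most of the ball. Its curvature rises to about $\kappa$ in the direction of its own peak, which keeps that peak low. The ball has room for about $(\beta/\kappa)^{d/2}$ disjoint bumps, and any one of them would dominate $p^\beta$.

**Roadmap.** Section 2 collects definitions and known facts. Section 3 states the inequalities behind the algorithm, and Section 4 describes the samplers. Section 5 gives the lower bound, and Section 6 concludes. The proofs are in the appendix.

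## 2 Preliminary

We first define the scores. Fix an integer $m\ge1$.

**Definition 2.1 (Tuple weights).** Set $W(\emptyset):=1$. For $\tau=(i_1,\dots,i_t)\in[n]^t$ with $1\le t\le m$, set

$$V_\tau:=\frac1t\sum_{j=1}^tV_{i_j},\qquad W(\tau):=\|e^{-V_\tau}\|_m^t .$$

We write $\tau i$ for $\tau$ followed by $i$, and $\tau_{\le t}$ for the prefix of length $t$.

For $\tau\in[n]^m$ we have $W(\tau)=\int p_{i_1}\cdots p_{i_m}$. Hence $P(\tau):=W(\tau)/Z_m$ is a distribution on $[n]^m$. Drawing $\tau\sim P$, and then a point from the density proportional to $e^{-mV_\tau}$, gives an exact sample from $\mu_m$.

Next, let $(B_s)_{s\in[0,1]}$ be a standard Brownian motion in $\mathbb R^d$. Let $\mathcal H$ be the Hilbert space of processes $u$ that are progressively measurable for its filtration and satisfy $\|u\|^2:=\mathbb E\int_0^1|u_s|^2ds<\infty$.

**Fact 2.2 (Boué–Dupuis formula [BD98], in the form of [HW22]).** *If $g:\mathbb R^d\to\mathbb R$ is measurable and both $g(B_1)$ and $e^{-g(B_1)}$ are integrable, then*

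$$-\ln\mathbb E\,e^{-g(B_1)}=\inf_{u\in\mathcal H}\Big\{\mathbb E\,g\Big(B_1+\int_0^1u_s\,ds\Big)+\frac12\|u\|^2\Big\}.$$

A single log-concave term is handled by standard algorithms, after its mode has been located by gradient descent.

**Fact 2.3 ([LV06, DCWY19, GLL20]).** *Let $U$ be $\kappa$-conditioned on $\mathbb R^d$, let $m\ge1$, and let $\eta,\delta\in(0,1)$. One can sample within TV $\delta$ of the density proportional to $e^{-mU}$. One can also estimate $\int e^{-mU}$ within a factor $e^{\pm\eta}$ with probability $1-\delta$. Both tasks take time $\mathrm{poly}(d,\kappa,1/\eta,\ln(2/\delta),\ln(3+m|\nabla U(0)|))$.*

Finally, bounded importance weights can be turned into samples.

**Fact 2.4 (Independent Metropolis sampling [Liu96]).** *Let $Q$ be a probability measure and let $0<\omega\le M\,\mathbb E_Q\omega$. Consider the chain that, at state $y$, draws $y'\sim Q$ and moves there with probability $\min\{1,\omega(y')/\omega(y)\}$. From any start, its law after $T$ steps is within TV $(1-1/M)^T$ of $\omega Q/\mathbb E_Q\omega$.*

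Indeed, the target is stationary, and every transition law dominates $1/M$ times the target.

## 3 Technical Claims

We now define the lift. For $u\in\mathcal H$, put $X^u:=m^{-1/2}B_1+\int_0^1u_s\,ds$. For a continuous $U:\mathbb R^d\to\mathbb R$ of at most quadratic growth, put

$$J_U(u):=\frac12\|u\|^2+\mathbb E\Big[U(X^u)-\frac12|X^u|^2\Big]-\frac d{2m}\ln\frac{2\pi}m .$$

We abbreviate $J_{V_i}$ to $J_i$. The lift turns norms into minima and preserves the condition number.

**Lemma 3.1 (Lifting).** *The functionals $J_U$ have the following properties.*

1. *If $\|e^{-U}\|_m<\infty$, then $\inf_uJ_U(u)=-\ln\|e^{-U}\|_m$.*
2. *If $U$ is $\kappa$-conditioned on $\mathbb R^d$, then $J_U$ is $\kappa$-conditioned on $\mathcal H$.*
3. *For $\tau=(i_1,\dots,i_t)$ with $t\ge1$, we have $\min_u\sum_{j=1}^tJ_{i_j}(u)=-\ln W(\tau)$.*

The lifted mixture is bounded everywhere.

**Lemma 3.2 (Density constraint).** *For every $u\in\mathcal H$, we have $\sum_{i=1}^ne^{-J_i(u)}\le\|p\|_m$.*

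The next lemma limits how much one function can gain against a quadratic penalty.

**Lemma 3.3 (Gain from one component).** *Let $J$ be $\kappa$-conditioned and let $t>0$. For all $u,v$,*

$$J(v)+\frac t2\|v-u\|^2\ge\frac t{\kappa+t}J(u)+\frac\kappa{\kappa+t}\min J .$$

Together, these lemmas give our main inequality.

**Lemma 3.4 (Growth of tuple weights).** *For every $0\le t<m$ and $\tau\in[n]^t$,*

$$\sum_{i=1}^nW(\tau i)\le n^{\kappa/(\kappa+t)}\,\|p\|_m\,W(\tau).$$

Hölder's inequality alone gives this bound with the factor $n$ at every step, which leads back to $n^m$.

## 4 Our Algorithms

### 4.1 Proposal Part

The proposal picks each index in proportion to the weight of the extended prefix:

$$Q(\tau):=\prod_{t=0}^{m-1}\frac{W(\tau_{\le t+1})}{\sum_iW(\tau_{\le t}\,i)},\qquad\tau\in[n]^m .$$

**Lemma 4.1 (Domination).** *Let $M:=n^{1+\Lambda(\kappa,m-1)}$. Then $P(\tau)\le M\,Q(\tau)$ for every $\tau\in[n]^m$.*

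### 4.2 Sample and Estimate Part

The algorithm uses estimates $\widehat W(\tau)$ obtained from Fact 2.3. Each has accuracy $e^{\pm\eta}$, where $\eta:=\epsilon/(100m)$, and failure probability $\epsilon/(20n^m)$. An estimate is computed when it is first needed and is then stored.

**Algorithm 1** (Tempered mixture sampling, integer $\beta=m$)

- $\textsf{Propose}$
  1. Set $\tau\gets\emptyset$.
  2. Repeat $m$ times: draw $i$ with probability proportional to $\widehat W(\tau i)$, and set $\tau\gets\tau i$.
  3. Let $\widehat Q(\tau)$ be the product of the probabilities of these choices. Return $\tau$ and $\omega:=\widehat W(\tau)/\widehat Q(\tau)$.
- $\textsf{Sample}(\epsilon)$
  1. Run $\lceil2M\ln(10/\epsilon)\rceil$ steps of the chain in Fact 2.4, using $\textsf{Propose}$. Let $\tau$ be the final state.
  2. Return a sample, within TV $\epsilon/10$, from the density proportional to $e^{-mV_\tau}$.
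- $\textsf{Estimate}(\epsilon)$
  1. Return the average of $\omega$ over $\lceil200M/\epsilon^2\rceil$ calls to $\textsf{Propose}$.

**Lemma 4.2 (Integer part of Theorem 1.2).** *Algorithm 1 is correct and runs in time $M\cdot\mathrm{poly}(n,d,\kappa,m,1/\epsilon,\ln D)$.*

One rejection step removes the integrality assumption.

**Lemma 4.3 (Non-integer part of Theorem 1.2).** *For real $\beta\ge1$, both operations can be performed within the bound of Lemma 4.2 with $m=\lceil\beta\rceil$. For this choice, $M\le n^{1+\Lambda(\kappa,\beta)}$.*

### 4.3 Gaussian Part

Let $p=\nu*N(0,I_d)$, where $\nu$ is any probability measure on $\mathbb R^d$. Put

$$f(q):=\int e^{-|x-q|^2/2}\nu(dx)=(2\pi)^{d/2}p(q),\qquad\rho:=\max_qf(q).$$

If $\nu$ has $n$ atoms, then $\rho\ge1/n$. We call a random pair $(q,\omega)$ an *$M$-weighted sample* if $0<\omega\le M\,\mathbb E\omega$ and $\mathbb E[\omega g(q)]=\mathbb E[\omega]\int g\,d\mu_\beta$ for all bounded measurable $g$. By Fact 2.4, $O(M\ln(2/\epsilon))$ independent pairs give a sample within TV $\epsilon$ of $\mu_\beta$.

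**Algorithm 2** (Gaussian mixtures, integer $\beta$)

1. Draw $X_1\sim\nu$. Below, $\bar X_t$ is the average of $X_1,\dots,X_t$.
2. For $t=1,\dots,\beta-1$, draw $X_{t+1}$ from $r_t^{-1}\exp\big(-\frac{t}{2(t+1)}|x-\bar X_t|^2\big)\,\nu(dx)$, where $r_t$ is the normalizer.
3. Return $q\sim N(\bar X_\beta,I_d/\beta)$ and $\omega:=r_1\cdots r_{\beta-1}$.

Step 2 denoises $\bar X_t$ at noise variance $1+1/t$. Up to a known constant, $r_t$ is the likelihood of $\bar X_t$ at that noise level. An exact diffusion model for $\nu$ provides both operations.

**Lemma 4.4 (Denoise and average).** *Algorithm 2 returns a $\rho^{-H_\beta}$-weighted sample.*

For an explicit mixture, one run takes time $O(\beta nd)$, and Theorem 1.4 follows.

There is also a continuous-time version that never sees the components. It needs only a sample from $p$ and the function $\ell:=\ln f$ with its gradient and Laplacian. We state it for the exact diffusion and do not analyze a discretization.

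**Lemma 4.5 (Weighted annealed Langevin dynamics).** *Let $\nu$ have finite support and let $\beta\ge1$ be real. Start from $q_1\sim p$, run $dq_t=t^{-1}\nabla\ell(q_t)\,dt+t^{-1}dB_t$ for $t\in[1,\beta]$, and set*

$$\omega:=\exp\int_1^\beta c_t(q_t)\,dt,\qquad c_t:=\ell+\frac12|\nabla\ell|^2+\frac{\Delta\ell+d}{2t}.$$

*Then $(q_\beta,\omega)$ is a $\rho^{-1-\ln\beta}$-weighted sample.*

## 5 Lower Bound

We construct the hard instance in three steps. We first control one random component at one point. We then control the whole mixture at all points. Finally, we hide a peak in it.

Fix $\kappa>1$, $\beta\ge\kappa$ and $\theta\in(0,1/2]$ such that $K:=\kappa(1-\theta)-\theta\ge1$. These stay fixed as $n\to\infty$. Set

$$d:=\Big\lfloor\frac{2K\ln n}{1+3\theta}\Big\rfloor,\quad A:=(1+\theta)d,\quad h:=\frac{\theta d}{2K},\quad R^2:=\frac h2,\quad R_1^2:=\frac{16d}K .$$

For $a\in\mathbb R^d$ with $|a|^2\le A$, define the $K$-conditioned function

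$$U_a(q):=\frac12|q|^2-\langle a,q\rangle+\frac{K-1}{2A}\big(\langle a,q\rangle-h\big)_+^2 .$$

**One component at one point.** The last term of $U_a$ lowers the peak of $e^{-U_a}$. It has little effect on the average of $e^{-U_a}$ near the origin.

**Lemma 5.1 (Fixed point).** *Let $a\sim N(0,I_d)$ be conditioned on $|a|^2\le A$. For large $n$, the following hold.*

1. *For every $q$, we have $e^{-U_a(q)}\le S:=\exp\big(\frac{(1+2\theta)d}{2K}\big)$. If $|q|\ge R_1$, then $e^{-U_a(q)}\le e^{-|q|^2/8}$.*
2. *For every $q$, we have $\mathbb E\,e^{-U_a(q)}\le2$. If $|q|\le R$, then $\mathbb E\,e^{-U_a(q)}\ge1/2$.*

**The mixture at all points.** Since $n$ is much larger than $S$, the average of $n$ components is close to its mean on a whole net. A Lipschitz bound covers the remaining points.

**Lemma 5.2 (Plateau).** *For large $n$, there are $a_1,\dots,a_n$ with $|a_i|^2\le A$ such that $\bar p:=\frac1n\sum_ie^{-U_{a_i}}$ satisfies*

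$$\bar p\ge1/5\ \text{ on }\mathbb B(0,R),\qquad\int\bar p^{\,\beta}\le2\cdot5^\beta\,\mathrm{vol}\,\mathbb B(0,R_1).$$

**Hiding a peak.** We now raise $\bar p$ on one ball of radius $R/G$.

**Lemma 5.3 (Hidden peak).** *Suppose that $G\ge8$ is a constant with*

$$\frac{\theta^2\beta}{64\kappa G^2}\ge1+\ln\frac{16G}{\sqrt\theta}.\tag{1}$$

*For large $n$, each of $\textsf{Sample}(1/4)$ and $\textsf{Estimate}(1/4)$ requires at least $\frac12(G/4)^d-1$ queries on instances with $D=O(\sqrt d)$. In particular,*

$$\xi(\kappa,\beta)\ge\frac{2K}{1+3\theta}\ln\frac G4 .$$

## 6 Conclusion

We studied sampling from powers of log-concave mixtures and estimating their integrals. The exponent of $n$ is $\kappa\ln(1+\beta/\kappa)$ up to a constant factor when $\kappa\ge2$. Its leading constant is exact at low temperature for every $\kappa>1$. The algorithm needs no separation between components, and its cost is polynomial in the dimension.

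The lower bound is in the query model. It applies to components whose curvature is arbitrarily close to that of a unit Gaussian. At $\kappa=1$, however, $n$ queries reveal the whole instance, and we do not determine the best running time in that case.

## 7 Impact Statement

This work is theoretical. Low-temperature sampling suppresses rare parts of a distribution, which should be kept in mind when it is applied to data about people.

# Appendix

**Roadmap.** Appendix A proves the claims of Section 3. Appendix B analyzes Algorithm 1. Appendix C treats Gaussian mixtures, and Appendix D proves the lower bound.

## A Technical Claims

### A.1 Lifting

*Proof of Lemma 3.1.* Write $\widetilde U(x):=U(x)-|x|^2/2$.

**Part 1.** Let $g(x):=m\widetilde U(x/\sqrt m)$. Then $g(B_1)$ is integrable, and

$$\mathbb E\,e^{-g(B_1)}=(m/2\pi)^{d/2}\int e^{-mU}<\infty .$$

Apply Fact 2.2 and write the drift as $\sqrt m\,u$. This gives

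$$-m\ln\|e^{-U}\|_m+\frac d2\ln\frac{2\pi}m=m\inf_u\Big\{\mathbb E\,\widetilde U(X^u)+\frac12\|u\|^2\Big\}.$$

Dividing by $m$ proves the claim.

**Part 2.** For all $x,y\in\mathbb R^d$,

$$0\le\widetilde U(x+y)-\widetilde U(x)-\langle\nabla\widetilde U(x),y\rangle\le\frac{\kappa-1}2|y|^2 .\tag{2}$$

In particular, $\nabla\widetilde U$ is Lipschitz, so $\nabla\widetilde U(X^u)$ is square integrable. For $w\in\mathcal H$, put $Y^w:=\int_0^1w_s\,ds$. Then $X^{u+w}=X^u+Y^w$, and $\mathbb E|Y^w|^2\le\|w\|^2$ by Cauchy–Schwarz. Hence

$$L_u(w):=\langle u,w\rangle+\mathbb E\langle\nabla\widetilde U(X^u),Y^w\rangle$$

is a bounded linear functional on $\mathcal H$. Taking expectations in (2) with $x=X^u$ and $y=Y^w$ yields

$$\frac12\|w\|^2\le J_U(u+w)-J_U(u)-L_u(w)\le\frac\kappa2\|w\|^2 .$$

So $J_U$ has derivative $L_u$ and is $\kappa$-conditioned. Being continuous and strongly convex, it attains its minimum.

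**Part 3.** The map $U\mapsto J_U$ is affine, so $\sum_jJ_{i_j}=tJ_{V_\tau}$. Apply Parts 1 and 2 to $V_\tau$. ∎

### A.2 Density constraint

*Proof of Lemma 3.2.* Let $U:=-\ln p$. It lies between $\min_iV_i-\ln n$ and $\min_iV_i$, so it has quadratic growth. We have

$$\begin{aligned}
\ln\sum_ie^{-J_i(u)}&=-J_U(u)+\mathbb E\,U(X^u)+\ln\sum_ie^{-\mathbb EV_i(X^u)}\\
&\le-J_U(u)+\mathbb E\,U(X^u)+\mathbb E\ln\sum_ie^{-V_i(X^u)}\\
&=-J_U(u)\\
&\le\ln\|p\|_m ,
\end{aligned}$$

where the first step uses the definition of the lift, the second is Jensen's inequality for the convex log-sum-exp function, the third uses $U=-\ln p$, and the last is Part 1 of Lemma 3.1. ∎

### A.3 Gain from one component

*Proof of Lemma 3.3.* Subtracting a constant, assume that $\min J=0$. The upper curvature bound gives

$$0\le J\big(v-\nabla J(v)/\kappa\big)\le J(v)-\|\nabla J(v)\|^2/(2\kappa),$$

so $\|\nabla J(v)\|\le\sqrt{2\kappa J(v)}$. With $\delta:=\|v-u\|$,

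$$\begin{aligned}
J(u)&\le J(v)+\sqrt{2\kappa J(v)}\,\delta+\frac\kappa2\delta^2\\
&=\Big(\sqrt{J(v)}+\sqrt{\kappa/2}\,\delta\Big)^2\\
&\le\Big(1+\frac\kappa t\Big)\Big(J(v)+\frac t2\delta^2\Big),
\end{aligned}$$

where the first step uses the upper curvature bound again and the last is Cauchy–Schwarz. Divide by $1+\kappa/t$. ∎

### A.4 Growth of tuple weights

*Proof of Lemma 3.4.* Since $0\le p_i\le p$, we have $\sum_i\|p_i\|_m\le n\|p\|_m$. This is the case $t=0$.

Let $t\ge1$ and $\lambda:=\kappa/(\kappa+t)$. Let $u$ minimize $\Phi:=\sum_{j=1}^tJ_{i_j}$. The lower curvature bounds give $\Phi(v)\ge\Phi(u)+\frac t2\|v-u\|^2$ for all $v$. For each $i\in[n]$,

$$\begin{aligned}
-\ln W(\tau i)&=\min_v\{\Phi(v)+J_i(v)\}\\
&\ge\Phi(u)+(1-\lambda)J_i(u)+\lambda\min J_i\\
&=-\ln W(\tau)+(1-\lambda)J_i(u)-\lambda\ln\|p_i\|_m ,
\end{aligned}$$

where the first and last steps use Lemma 3.1, and the second uses the bound on $\Phi$ together with Lemma 3.3. The drift $u$ does not depend on $i$. Therefore

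$$\begin{aligned}
\sum_i\frac{W(\tau i)}{W(\tau)}&\le\sum_i\big(e^{-J_i(u)}\big)^{1-\lambda}\|p_i\|_m^\lambda\\
&\le\Big(\sum_ie^{-J_i(u)}\Big)^{1-\lambda}\Big(\sum_i\|p_i\|_m\Big)^\lambda\\
&\le n^\lambda\|p\|_m ,
\end{aligned}$$

where the second step is Hölder's inequality, and the last uses Lemma 3.2 and the case $t=0$. ∎

## B Our Algorithms

### B.1 Proposal part

*Proof of Lemma 4.1.* For $\tau\in[n]^m$,

$$\frac{W(\tau)}{Q(\tau)}=\prod_{t=0}^{m-1}\frac{\sum_iW(\tau_{\le t}\,i)}{W(\tau_{\le t})}\le\|p\|_m^m\cdot n^{\sum_{t=0}^{m-1}\kappa/(\kappa+t)},$$

where the first step rearranges the definition of $Q$ and the second is Lemma 3.4. We have $\|p\|_m^m=Z_m$, and

$$\sum_{t=0}^{m-1}\frac\kappa{\kappa+t}\le1+\int_0^{m-1}\frac{\kappa\,dt}{\kappa+t}=1+\Lambda(\kappa,m-1).\qquad∎$$

### B.2 Integer temperatures

*Proof of Lemma 4.2.* Because the estimates are stored, we may regard all of them as drawn in advance. There are at most $2n^m$ nonempty tuples. So with probability at least $1-\epsilon/10$, every $\widehat W(\tau)$ is within a factor $e^{\pm\eta}$ of $W(\tau)$. Fix such a table of estimates.

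Let $\widehat Z:=\sum_{\tau\in[n]^m}\widehat W(\tau)$ and $\widehat P:=\widehat W/\widehat Z$. Then

$$\widehat Z/Z_m\in[e^{-\eta},e^\eta],\qquad\widehat P/P\in[e^{-2\eta},e^{2\eta}],\qquad\widehat Q\ge e^{-2m\eta}Q .$$

Lemma 4.1 gives $\widehat P\le2M\widehat Q$. Equivalently, the weight returned by $\textsf{Propose}$ has mean $\widehat Z$ and is at most $2M\widehat Z$.

**Part 1: Sample.** By Fact 2.4, the final tuple is within TV $\epsilon/10$ of $\widehat P$. In turn, $\widehat P$ is within TV $e^{2\eta}-1\le\epsilon/10$ of $P$. The last draw and the chance of a bad table each add $\epsilon/10$. The total is below $\epsilon$.

**Part 2: Estimate.** One weight has variance at most $2M\widehat Z^2$. By Chebyshev's inequality, the average lies in $(1\pm\epsilon/2)\widehat Z$ except with probability $1/25$. This interval is contained in $(1\pm\epsilon)Z_m$. The total failure probability is at most $1/25+1/10<1/4$.

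**Part 3: Running time.** A call to $\textsf{Propose}$ needs at most $nm$ estimates. For $\tau$ of length $t$, we have $W(\tau)=(\int e^{-mV_\tau})^{t/m}$ with $t/m\le1$. It is therefore enough to estimate the integral within a factor $e^{\pm\eta}$. The function $V_\tau$ is $\kappa$-conditioned, satisfies $|\nabla V_\tau(0)|\le D$, and costs at most $m$ queries to evaluate. The failure probability enters Fact 2.3 only through $\ln(40n^m/\epsilon)$. So each call takes polynomial time, and there are $O(M/\epsilon^2)$ calls. ∎

### B.3 Non-integer temperatures

*Proof of Lemma 4.3.* Let $s:=\beta/m\in(1/2,1]$ and $\widetilde p:=\sum_ip_i^s$. The potentials $sV_i$ have curvature in $[s,s\kappa]$, so Lemma 4.2 applies to $\widetilde p$ after rescaling. Subadditivity and concavity of $y\mapsto y^s$ give $p^s\le\widetilde p\le n^{1-s}p^s$. Since $m(1-s)<1$, we obtain

$$\alpha(x):=\frac{p(x)^\beta}{\widetilde p(x)^m}\in[1/n,1].$$

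To sample, draw $x$ from the density proportional to $\widetilde p^{\,m}$ and accept it with probability $\alpha(x)$. With exact draws, an accepted point has law $\mu_\beta$. All of $T:=\lceil n\ln(2/\epsilon)\rceil$ attempts fail with probability at most $\epsilon/2$. Making each draw within TV $\epsilon/(2T)$ adds at most $\epsilon/2$.

To estimate, use $Z_\beta=\mathbb E[\alpha(x)]\int\widetilde p^{\,m}$. The first factor is estimated from $O(n/\epsilon^2)$ draws, taken accurately enough that their total TV error is at most $1/100$. The second factor is estimated by the median of a constant number of runs of Algorithm 1. Computing each within a factor $1\pm\epsilon/3$, with failure probability $1/10$, suffices.

Finally, $m-1<\beta$ gives the bound on $M$. ∎

## C Gaussian Mixtures

Both proofs use the functions

$$\phi_t(q):=(t/2\pi)^{d/2}f(q)^t .$$

We first bound $\int\phi_\beta$ from below. Let $\pi_q(dx):=e^{-|x-q|^2/2}\nu(dx)/f(q)$, with mean $\mathsf m(q)$ and covariance $\Sigma(q)$. Then $\nabla\ell(q)=\mathsf m(q)-q$ and $\nabla^2\ell(q)=\Sigma(q)-I$.

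The function $f$ is continuous and vanishes at infinity, so it has a maximizer $q^*$. There $\mathsf m(q^*)=q^*$, and Jensen's inequality gives

$$f(q^*+v)=\rho\,e^{-|v|^2/2}\,\mathbb E_{\pi_{q^*}}e^{\langle x-q^*,v\rangle}\ge\rho\,e^{-|v|^2/2}.$$

Raising this to the power $\beta$ and integrating, we get

$$\int\phi_\beta\ge\rho^\beta.\tag{3}$$

### C.1 Denoise and average

*Proof of Lemma 4.4.* The running-variance identity states that

$$\sum_{j=1}^\beta|x_j-q|^2=\beta|q-\bar x_\beta|^2+\sum_{t=1}^{\beta-1}\frac t{t+1}|x_{t+1}-\bar x_t|^2 .$$

The weight $\omega$ cancels the normalizers in Step 2. So, for bounded measurable $g$,

$$\mathbb E[\omega g(q)]=\Big(\frac\beta{2\pi}\Big)^{d/2}\iint g(q)\,e^{-\frac12\sum_j|x_j-q|^2}\,\nu^{\otimes\beta}(dx)\,dq=\int g\,\phi_\beta .$$

In particular, $\mathbb E\omega\ge\rho^\beta$ by (3). Concavity of $y\mapsto y^{t/(t+1)}$ gives $r_t\le f(\bar X_t)^{t/(t+1)}\le\rho^{t/(t+1)}$. Since $\sum_{t=1}^{\beta-1}\frac t{t+1}=\beta-H_\beta$, we conclude that

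$$\omega\le\rho^{\beta-H_\beta}\le\rho^{-H_\beta}\,\mathbb E\omega .\qquad∎$$

### C.2 Weighted annealed Langevin dynamics

*Proof of Lemma 4.5.*

**Part 1: The weight is bounded.** The definition of $\pi_q$ gives $\ell(q)=-\mathrm{KL}(\pi_q\|\nu)-\frac12\mathbb E_{\pi_q}|x-q|^2$. Hence

$$F(q):=\ell(q)+\frac12|\nabla\ell(q)|^2=-\mathrm{KL}(\pi_q\|\nu)-\frac12\operatorname{tr}\Sigma(q).$$

This identity has two consequences. First, $\frac12\operatorname{tr}\Sigma\le-F$. Second, since $\operatorname{tr}\Sigma(q)=\mathbb E_{\pi_q}|x-\mathsf m(q)|^2$, the Gibbs variational principle gives $F(q)\le\ell(\mathsf m(q))\le\ln\rho$. Therefore

$$c_t=F+\frac{\operatorname{tr}\Sigma}{2t}\le\Big(1-\frac1t\Big)F\le\Big(1-\frac1t\Big)\ln\rho ,$$

and integration gives $\omega\le\rho^{\beta-1-\ln\beta}$.

**Part 2: The weighted law is correct.** Direct differentiation gives

$$\frac{\partial_t\phi_t}{\phi_t}=\ell+\frac d{2t},\qquad\frac{\Delta\phi_t}{\phi_t}=t\Delta\ell+t^2|\nabla\ell|^2,\qquad\frac{\nabla\cdot(\phi_t\nabla\ell)}{\phi_t}=\Delta\ell+t|\nabla\ell|^2 .$$

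It follows that

$$\partial_t\phi_t=\frac1{2t^2}\Delta\phi_t-\frac1t\nabla\cdot(\phi_t\nabla\ell)+c_t\phi_t.\tag{4}$$

Take a smooth compactly supported $g$, and let $v_t(q):=\mathbb E[g(q_\beta)\exp(\int_t^\beta c_s(q_s)ds)\mid q_t=q]$. Because $\nu$ has finite support, the derivatives of the drift are bounded, and $c_t$ is bounded with derivatives of at most linear growth. By the Feynman–Kac formula, $v$ has derivatives of polynomial growth and solves

$$\partial_tv_t+\frac1{2t^2}\Delta v_t+\frac1t\langle\nabla\ell,\nabla v_t\rangle+c_tv_t=0 .$$

The function $\phi_t$ has Gaussian tails, so (4) and integration by parts show that $\int v_t\phi_t$ is constant in $t$. Since $\phi_1=p$, we get $\mathbb E[\omega g(q_\beta)]=\int g\,\phi_\beta$. Both sides define finite measures, so the identity extends to all bounded measurable $g$. Taking $g=1$ and using (3) gives $\mathbb E\omega\ge\rho^\beta$. Part 1 now yields $\omega\le\rho^{-1-\ln\beta}\,\mathbb E\omega$. ∎

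## D Lower Bound

Constants in Appendices D.1 to D.3 may depend on $\kappa$, $\beta$, $\theta$ and $G$.

### D.1 One component at one point

*Proof of Lemma 5.1.*

**Part 1.** Let $y:=(\langle a,q\rangle-h)_+$. Then $\langle a,q\rangle\le h+y$ and $|q|^2\ge y^2/A$. Hence

$$U_a(q)\ge\frac K{2A}y^2-y-h\ge-\frac A{2K}-h=-\ln S .$$

Using only half of the term $\frac12|q|^2$ in the same way, we get

$$U_a(q)\ge\frac{|q|^2}4+\frac{2K-1}{4A}y^2-y-h\ge\frac{|q|^2}4-\frac A{2K-1}-h\ge\frac{|q|^2}4-\frac{2d}K ,$$

where the last step uses $2K-1\ge K$, $A\le3d/2$ and $h\le d/(4K)$. If $|q|\ge R_1$, then $2d/K\le|q|^2/8$, which gives the second bound.

**Part 2.** For large $d$, the conditioning event has probability at least $1/2$. We have $e^{-U_a(q)}\le e^{\langle a,q\rangle-|q|^2/2}$, with equality when $\langle a,q\rangle\le h$. As a function of $a$, the right side is the density of $N(q,I)$ with respect to $N(0,I)$. Therefore

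$$\Pr_{a\sim N(q,I)}\big[|a|^2\le A,\ \langle a,q\rangle\le h\big]\le\mathbb E\,e^{-U_a(q)}\le2 .$$

Suppose that $|q|\le R$ and $a\sim N(q,I)$. Then $|a|^2$ has mean at most $d+\theta d/4$ and variance $O(d)$. Also, $\langle a,q\rangle$ has mean and variance $|q|^2\le h/2$. By Chebyshev's inequality, the probability on the left is $1-O(1/d)$. ∎

### D.2 The mixture at all points

*Proof of Lemma 5.2.* Draw $a_1,\dots,a_n$ independently as in Lemma 5.1. For fixed $q$, the value $\bar p(q)$ is an average of independent variables in $[0,S]$. The multiplicative Chernoff bound gives

$$\Pr[\bar p(q)>4]\le e^{-2n/(3S)}\ \text{ for all }q,\qquad\Pr[\bar p(q)<1/4]\le e^{-n/(16S)}\ \text{ for }|q|\le R .$$

Our choice of $d$ ensures that $n/S\ge e^{\theta d/(2K)}$.

Take a $(1/d)$-net inside each of $\mathbb B(0,R)$ and $\mathbb B(0,R_1)$. The nets have $e^{O(d\ln d)}$ points. For large $n$, a union bound gives a choice of the $a_i$ with $\bar p\ge1/4$ on the first net and $\bar p\le4$ on the second.

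We have $|\nabla U_a(q)|\le\sqrt A+K|q|$, so $\ln\bar p$ is $O(\sqrt d)$-Lipschitz on $\mathbb B(0,R_1)$. For large $n$, it follows that $\bar p\ge1/5$ on $\mathbb B(0,R)$ and $\bar p\le5$ on $\mathbb B(0,R_1)$.

It remains to bound the tail:

$$\int_{|q|>R_1}\bar p^{\,\beta}\le(8\pi/\beta)^{d/2}\le(64/K)^{d/2}\le\mathrm{vol}\,\mathbb B(0,R_1),$$

where the first step uses Part 1 of Lemma 5.1, the second uses $\beta\ge\kappa\ge K$, and the last holds because the ball contains a cube of side $8/\sqrt K$. Adding the integral over the ball proves the claim. ∎

### D.3 Hiding a peak

*Proof of Lemma 5.3.* Let $r:=R/G$. Let $\mathcal Z$ be a maximal subset of $\mathbb B(0,R/2)$ whose pairwise distances exceed $2r$. The balls of radius $2r$ around its points cover $\mathbb B(0,R/2)$, so $|\mathcal Z|\ge(G/4)^d$. The balls $\mathbb B(z,r)$ for $z\in\mathcal Z$ are disjoint and lie in $\mathbb B(0,R)$.

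**Part 1: The instances.** For $z\in\mathcal Z$, define

$$b_z(q):=\frac{\theta r^2}8\Big(1-\frac{|q-z|^2}{r^2}\Big)_+^2,\qquad V_i^z:=U_{a_i}+\ln n-b_z .$$

The corresponding mixture is $\bar p\,e^{b_z}$. We call the instance without a bump the *null instance*.

The function $b_z$ is continuously differentiable. Inside its support, its Hessian has eigenvalues in $[-\theta/2,\theta]$, so $\nabla b_z$ is $\theta$-Lipschitz. All the potentials therefore have curvature in $[1-\theta,K+\theta]=(1-\theta)[1,\kappa]$. One fixed rescaling of the space makes them $\kappa$-conditioned, and it does not affect the rest of the proof. Their gradients at the origin have norm $O(\sqrt d)$.

**Part 2: The peak carries the mass.** On $\mathbb B(z,r/2)$ we have $b_z\ge\theta r^2/16$. Hence

$$\begin{aligned}
\frac{\int_{\mathbb B(z,r)}(\bar p\,e^{b_z})^\beta}{\int\bar p^{\,\beta}}&\ge\frac{25^{-\beta}}2\,e^{\beta\theta r^2/16}\Big(\frac r{2R_1}\Big)^d\\
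&=\frac{25^{-\beta}}2\exp\Big(d\Big[\frac{\theta^2\beta}{64KG^2}-\ln\frac{16G}{\sqrt\theta}\Big]\Big)\\
&\ge\frac{25^{-\beta}}2\,e^d ,
\end{aligned}$$

where the first step uses Lemma 5.2, the second substitutes the values of $r$ and $R_1$, and the last uses (1) and $K\le\kappa$. For large $n$, this ratio is at least $9$. So the target of instance $z$ gives mass at least $9/10$ to $\mathbb B(z,r)$. Its normalizer is also at least $9$ times that of the null instance.

**Part 3: The peak is hard to find.** Consider an algorithm that makes at most $T$ queries. Run it with the same randomness on instance $z$ and on the null instance. The two runs agree until a query falls in $\mathbb B(z,r)$.

A correct $\textsf{Sample}(1/4)$ on instance $z$ outputs a point of $\mathbb B(z,r)$ with probability at least $1/2$. So with probability at least $1/2$, the null run queries or outputs a point of that ball.

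For $\textsf{Estimate}(1/4)$, the correct answers on the two instances are disjoint. The two runs must then differ with probability at least $1/2$, and the same conclusion holds.

The null run produces at most $T+1$ points, and the balls are disjoint. Summing over $z$ gives $T+1\ge|\mathcal Z|/2$. The bound on $\xi$ follows because $d=\frac{2K}{1+3\theta}\ln n-O(1)$ and $(d\ln D)^C=n^{o(1)}$. ∎

### D.4 The optimal exponent

*Proof of Theorem 1.3.* The argument is the same for both operations. Theorem 1.2 gives $\xi\le\Lambda+O(1)$. We always have $\Lambda\ge\ln2$, and $\Lambda\to\infty$ when $\beta/\kappa\to\infty$. This proves both upper bounds.

**Part 1.** Fix $0<\theta\le\min\{1/4,(\kappa_0-1)/(\kappa_0+1)\}$. For every $\kappa\ge\kappa_0$, we have $K\ge1$ and $K\ge(1-2\theta)\kappa$. Put $x:=\beta/\kappa$ and $G:=\sqrt x/\ln x$. The left side of (1) equals $\theta^2\ln^2x/64$. So (1) and $G\ge8$ hold once $x$ exceeds a threshold that depends only on $\theta$. Since $2\ln(G/4)=(1-o(1))\ln(1+x)$, Lemma 5.3 gives

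$$\xi(\kappa,\beta)\ge(1-o(1))\,\frac{1-2\theta}{1+3\theta}\,\Lambda(\kappa,\beta),$$

uniformly in $\kappa\ge\kappa_0$. The claim follows because $\theta$ can be arbitrarily small.

**Part 2.** By Part 1, there is an absolute constant $C\ge2$ such that $\xi\ge\Lambda/2$ whenever $\kappa\ge2$ and $\beta\ge C\kappa$. In the two remaining cases we use $\Lambda\le\beta$.

If $2C\le\beta<C\kappa$, then every $(\beta/C)$-conditioned instance is also $\kappa$-conditioned. Hence

$$\xi(\kappa,\beta)\ge\xi(\beta/C,\beta)\ge\frac{\ln(1+C)}{2C}\,\beta .$$

If $\beta<2C$, it is enough to show that $\xi\ge1$. Place $n$ unit Gaussians of equal weight on a line, at spacing $10$. Multiply the weight of one unknown component by a sufficiently large factor. The target then gives mass at least $9/10$ to the points within distance $4$ of that center, and the normalizer grows by a factor of at least $9$. Only a query to that component reveals the change. As in Part 3 of the proof of Lemma 5.3, at least $n/2-1$ queries are needed. ∎
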